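# Sharp regularization error estimates for state constrained Neumann control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The virtual control regularization of a linear-quadratic Neumann control problem with control bounds and an interior state constraint is studied in dimension $d\in\{2,3\}$ under a Slater condition. It has two effective parameters, $\rho$ in the constraint and $\sigma$ in the state equation. The squared error is shown to be $O(\rho^{2\theta}+\sigma^2)$, where $\theta=\alpha/(\alpha+d)$ for $C^{0,\alpha}$ obstacles on Lipschitz subdomains and $\theta=2/(d+3)$ if obstacle and subdomain are $C^{1,1}$. Examples prove that these exponents are optimal for the control error. If the contact set consists of finitely many nondegenerate points and the control is not bang-bang, the same bound holds for the error itself. For an open and dense set of Hölder or $C^3$ data, either the state constraint is inactive or the exact order of the error is determined.

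**Keywords:** optimal control, state constraints, boundary control, virtual control, Moreau–Yosida regularization, sharp error estimates.

## 1. Problem formulation

We consider the problem

$$
(\mathrm P)\quad\left\{\begin{aligned}
&\text{minimize } J(y,u):=\tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\nu2\|u\|^2_{L^2(\Gamma)}\\
&\text{subject to } -\Delta y+y=0\text{ in }\Omega,\quad \partial_ny=u\text{ on }\Gamma,\\
&\qquad u_a\le u\le u_b\text{ a.e. on }\Gamma,\quad y\ge y_c\text{ in }\Omega'.
\end{aligned}\right.
$$

Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with $C^{1,1}$ boundary $\Gamma$, and $\Omega'$ is a subdomain whose closure $K$ lies in $\Omega$. The data are $y_d\in L^2(\Omega)$, $y_c\in C(K)$ and real numbers $\nu>0$, $u_a\le u_b$. The regularization of Krumbiegel and Rösch (2008) adds a virtual control $v\in L^2(\Omega)$:

$$
(\mathrm P_\varepsilon)\quad\left\{\begin{aligned}
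&\text{minimize } J_\varepsilon(y,u,v):=J(y,u)+\tfrac{\psi(\varepsilon)}2\|v\|^2_{L^2(\Omega)}\\
&\text{subject to } -\Delta y+y=\phi(\varepsilon)v\text{ in }\Omega,\quad \partial_ny=u\text{ on }\Gamma,\\
&\qquad u_a\le u\le u_b\text{ a.e. on }\Gamma,\quad y\ge y_c-\xi(\varepsilon)v\text{ a.e. in }\Omega'.
\end{aligned}\right.
$$

We allow $\psi>0$ and $\phi,\xi\ge0$. After rescaling $v$, the problem depends only on

$$\rho:=\xi(\varepsilon)/\sqrt{\psi(\varepsilon)},\qquad \sigma:=\phi(\varepsilon)/\sqrt{\psi(\varepsilon)},$$

and we assume $0<\rho+\sigma\le1$. Let $(\bar u,\bar y)$ and $(\bar u_\varepsilon,\bar v_\varepsilon,\bar y_\varepsilon)$ be the optimal solutions. For $d=2$ and $y_c\in C^{0,\alpha}$, the main result of Krumbiegel and Rösch (2008) reads

$$\nu\|\bar u-\bar u_\varepsilon\|^2_{L^2(\Gamma)}+\|\bar y-\bar y_\varepsilon\|^2_{L^2(\Omega)}\le C(\rho+\sigma)^{2\alpha/(\alpha+2)}.\tag{1}$$

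Estimates of this type were combined with a finite element analysis by Krumbiegel, Meyer and Rösch (2010), and extended to semilinear equations by Krumbiegel, Neitzel and Rösch (2012).

For $\sigma=0$, problem $(\mathrm P_\varepsilon)$ is the Moreau–Yosida regularization with penalty parameter $\rho^{-2}$. The best general rates known to us for that method are due to Hintermüller, Schiela and Wollner (2014). For $C^\beta$ states, $\beta\le2$, they bound the constraint violation by $C\rho^{2\beta/(\beta+d)}$ and the control error by the square root of this quantity. For $\beta>1$ this exponent relies on a vanishing gradient at the point of maximal violation, which may fail on $\partial\Omega'$. They support the sharpness of their bounds by numerical experiments.

We improve (1) in three respects, always under a Slater condition.

- The two parameters are separated, and $\sigma$ enters the squared error as $\sigma^2$. For smoother obstacles and subdomains we also obtain larger exponents of $\rho$, with contact on $\partial\Omega'$ allowed (Theorem 1, Corollary 1).
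- The square root is removed if there are finitely many nondegenerate contact points and the control is not bang-bang (Theorem 2). For an open and dense set of Hölder or $C^3$ data, either the state constraint is inactive or the resulting estimate is two-sided (Theorem 3).
- Without such structure, the exponents of the first item are optimal for the control error (Propositions 1–3). In particular, the exponent of $\rho$ in (1) cannot be increased for all $C^{0,\alpha}$ obstacles.

For $d=2$, the right-hand side of (1) is replaced by a multiple of the following expressions.

| $y_c$ and $\Omega'$ | all data | open dense set of data ($\rho>0$) |
|---|---|---|
| $C^{0,\alpha}$, Lipschitz | $\rho^{2\alpha/(\alpha+2)}+\sigma^2$ | $\rho^{4\alpha/(\alpha+2)}+\sigma^4$ |
| both $C^3$ | $\rho^{4/5}+\sigma^2$ | $\rho^{8/5}+\sigma^4$ |

Our nondegeneracy conditions come from semi-infinite programming, see Bonnans and Shapiro (2000). Merino, Neitzel and Tröltzsch (2011) used conditions of this kind to double the order of finite element estimates for finite-dimensional controls.

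Section 2 collects the optimality conditions. The error estimates are proved in Section 3, and Section 4 contains the examples that give the lower bounds.

## 2. Optimality conditions and regularity

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product on $\Omega$ or $\Gamma$, and $f_\pm=\max\{0,\pm f\}$. The constants $c,C>0$ may depend on the data but not on $\rho,\sigma$. The class $C^\beta$ means $C^{0,\beta}$ for $\beta\le1$ and $C^{1,\beta-1}$ for $1<\beta\le2$.

Let $L=-\Delta+1$. Denote by $Sk$ the solution of $Ly=0$, $\partial_ny=k$, and by $Tf$ the solution of $Ly=f$, $\partial_ny=0$. The operator $T$ maps $L^2(\Omega)$ boundedly into $H^2(\Omega)\subset C^{0,1/2}(\bar\Omega)$, see Grisvard (1985). It is self-adjoint, positive definite and order preserving, and $(Sk,f)=(k,Tf)_\Gamma$. Interior regularity gives

$$\|Sk\|_{C^3(K_1)}\le C\|k\|\tag{2}$$

on a fixed compact neighbourhood $K_1\subset\Omega$ of $K$. The following assumption is in force throughout.

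**Assumption 1.** There are $\tau>0$ and a control $\hat u$ with $u_a\le\hat u\le u_b$ and $S\hat u\ge y_c+\tau$ on $K$.

By duality, $T$ extends to a compact operator from the space $\mathcal M(K)$ of measures into $L^2(\Omega)$. Fix a smooth function $\chi$ that equals $0$ near $K$ and $1$ near $\Gamma$, and put $\Lambda\mu:=L(\chi T\mu)$.

**Lemma 1.** *For $\mu\in\mathcal M(K)$ and $k\in L^2(\Gamma)$ we have $\|\Lambda\mu\|\le C\|T\mu\|$, $T\Lambda\mu=\chi T\mu$ and*
$$\langle\mu,Sk\rangle=(T\mu,k)_\Gamma=(\Lambda\mu,Sk).$$

*Proof.* Let first $\mu$ be an $L^2$ function supported in a small neighbourhood of $K$. Then $\Lambda\mu=-2\nabla\chi\cdot\nabla T\mu-(\Delta\chi)T\mu$, and $LT\mu=0$ near the support of $\nabla\chi$. Caccioppoli's inequality gives the bound, and the identities follow from the definitions. The general case is obtained by mollification. ∎

We introduce the gap function and the contact set,
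$$g:=\bar y-y_c,\qquad \mathcal A:=\{x\in K:g(x)=0\}.$$
By Assumption 1 there is a multiplier $\bar\mu\ge0$ in $\mathcal M(K)$, supported in $\mathcal A$, such that

$$\bar p=T(\bar y-y_d-\bar\mu),\qquad \bar u=\Pi_{[u_a,u_b]}(-\bar p|_\Gamma/\nu),\tag{3}$$

see Casas (1993). These conditions are also sufficient for a feasible control. By Lemma 1, $\bar u$ is continuous.

For the regularized problem we abbreviate
$$h:=\bar u_\varepsilon-\bar u,\quad w:=Sh,\quad z:=\sqrt\psi\,\bar v_\varepsilon,\quad Y:=\bar y_\varepsilon-\bar y=w+\sigma Tz,\quad f:=\bar y_\varepsilon-y_d.$$
There is a multiplier $\mu\ge0$ with

$$p=T(f-\mu),\qquad \bar u_\varepsilon=\Pi_{[u_a,u_b]}(-p|_\Gamma/\nu),\qquad z=\rho\mu-\sigma p,\tag{4}$$

$$g+Y+\rho z\ge0\ \text{ in }\Omega',\qquad\langle\mu,g+Y+\rho z\rangle=0.\tag{5}$$

For $\rho>0$ the operator $\rho+\sigma T$ is invertible on $L^2(\Omega)$. The condition of Zowe and Kurcyusz (1979) therefore holds, and $\mu\in L^2(\Omega')$; we extend it by zero. For $\rho=0$, Assumption 1 provides $\mu\in\mathcal M(K)$.

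The two projection formulas imply

$$\nu\|h\|^2+(Y,w)\le\langle\mu-\bar\mu,w\rangle.\tag{6}$$

If $k$ is supported where both controls lie strictly between the bounds, they also give

$$\langle\mu-\bar\mu,Sk\rangle=\nu(h,k)+(Y,Sk).\tag{7}$$

**Lemma 2.** *We have $\|f\|+\|\mu\|_{\mathcal M(K)}+\|T\mu\|+\|p\|\le C$. Moreover, $\|h\|\to0$ implies $h\to0$ uniformly on $\Gamma$.*

*Proof.* The pair $(\bar u,0)$ is feasible for $(\mathrm P_\varepsilon)$, so $f$ and $z$ are bounded in $L^2$. The variational inequality for $\bar u_\varepsilon$, tested with $\hat u$, gives $\langle\mu,S\hat u-S\bar u_\varepsilon\rangle\le C$. From (4) and (5),
$$\langle\mu,S\bar u_\varepsilon-y_c\rangle=-(\rho\mu+\sigma T\mu,z)=-(z+\sigma Tf,z)\le C.$$
Adding these inequalities yields $\tau\|\mu\|_{\mathcal M(K)}\le C$, and the bounds for $T\mu$ and $p$ follow. By Lemma 1, $p|_\Gamma$ is bounded in $C^{0,1/2}(\Gamma)$. Hence the controls $\bar u_\varepsilon$ are equicontinuous. ∎

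## 3. Regularization error estimates

### 3.1. Auxiliary results

The multiplier $\bar\mu$ sees only the contact set. We therefore estimate $w$ there, by averaging the regularized constraint over nearby sets on which $g$ is small.

**Lemma 3.** *Let $x_0\in K$, and let $A\subset\Omega'$ be a set of positive measure on which $g\le t$ and $|x-x_0|\le r$. Then*
$$-w(x_0)\le t+Cr\|h\|+\big(C\sigma+\rho|A|^{-1/2}\big)\|z\|.$$

*Proof.* By (2) and (5), $-w(x_0)\le t+Cr\|h\|+\sigma\|Tz\|_\infty+\rho z(x)$ for almost all $x\in A$. Average over $A$ and apply the Cauchy–Schwarz inequality. ∎

**Assumption 2.** There are $\kappa,c>0$ such that, for all $x_0\in\mathcal A$ and $0<t\le1$,
$$\big|\{x\in\Omega':|x-x_0|\le\sqrt t,\ g(x)\le t\}\big|\ge ct^\kappa.$$

This holds automatically for the usual classes of data.

**Lemma 4.** *Let $y_c\in C^\beta(K)$. Assumption 2 is satisfied with*

*(a) $\kappa=d/\beta$, if $0<\beta\le1$ and $\Omega'$ is Lipschitz;*

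*(b) $\kappa=1+(d-1)/\beta$, if $1<\beta\le2$ and $\Omega'$ is of class $C^\beta$;*

*(c) $\kappa=d/\beta$, if $0<\beta\le2$ and $\mathcal A\subset\Omega'$.*

*Proof.* By (2), $g\in C^\beta(K)$. In cases (a) and (c) we have $g(x)\le C|x-x_0|^\beta$; for $\beta>1$ this uses $\nabla g(x_0)=0$. The set in question thus contains $\Omega'\cap B(x_0,ct^{1/\beta})$, whose measure is at least $ct^{d/\beta}$.

In case (b), cover $K$ by finitely many $C^\beta$ charts with coordinates $(s,n)\in\mathbb R^{d-1}\times\mathbb R$, such that $\Omega'$ is given by $n>0$ in the boundary charts. Let $x_0=(s_0,n_0)$. The nonnegative function $s\mapsto g(s,n_0)$ vanishes at $s_0$, and so does its gradient. Hence
$$g(s,n)\le C|s-s_0|^\beta+C(n-n_0)\qquad\text{for }n\ge n_0.$$
The set therefore contains the cylinder $|s-s_0|\le ct^{1/\beta}$, $0<n-n_0\le ct$. ∎

A condition on $\Omega'$ as in (a) is also implicit in the proof of (1), since Lemma 4 of Krumbiegel and Rösch (2008) integrates over a ball around a maximum point.

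### 3.2. The general estimate

From now on we put
$$\theta:=\frac1{1+\kappa},\qquad M:=\rho^{2\theta}+\sigma^2.$$

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\nu\|\bar u-\bar u_\varepsilon\|^2+\|\bar y-\bar y_\varepsilon\|^2+\psi(\varepsilon)\|\bar v_\varepsilon\|^2\le C\big(\rho^{2\theta}+\sigma^2\big).\tag{8}$$

*In addition, $w\ge-CM$ on $\mathcal A$.*

*Proof.* Denote the left-hand side of (8) by $E^2$. We test the variational inequality of $(\mathrm P_\varepsilon)$ with the feasible pair $(\bar u,0)$ and then use (3):
$$E^2\le-(\bar y-y_d,Y)-\nu(\bar u,h)\le-\langle\bar\mu,w\rangle+C\sigma\|z\|.$$
Apply Lemma 3 to the sets of Assumption 2 with $t=\rho^{2\theta}$, so that $\rho t^{-\kappa/2}=\rho^\theta$. If $\rho=0$, let $t\to0$ instead. This gives $-w\le M+C\sqrt M\,E$ on $\mathcal A$. Since $\bar\mu\ge0$ is supported in $\mathcal A$, we obtain $E^2\le C(M+\sqrt M\,E)$. Both assertions follow. ∎

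**Corollary 1.** *In the cases (a) and (b) of Lemma 4, estimate (8) holds with*
$$\text{(a)}\quad\theta=\frac{\beta}{\beta+d},\qquad\qquad\text{(b)}\quad\theta=\frac\beta{2\beta+d-1}.$$

For $\sigma=0$, the cases (a) and (c) of Lemma 4 recover the exponents of Hintermüller, Schiela and Wollner (2014).

### 3.3. Regular problems

We call a point $x_0\in\mathcal A$ *regular* if one of the following conditions holds.

- **(R1)** $g(x)\ge c|x-x_0|$ for $x\in K$ near $x_0$.
- **(R2)** $x_0\in\Omega'$, $y_c$ is $C^3$ near $x_0$, and $\nabla^2g(x_0)$ is positive definite.
- **(R3)** $x_0\in\partial\Omega'$, and $y_c$ and $\partial\Omega'$ are $C^3$ near $x_0$. The inner normal derivative of $g$ at $x_0$ is positive, and $g|_{\partial\Omega'}$ has a positive definite Hessian at $x_0$.

Problem (P) is called *regular* if $\mathcal A$ is empty, or if all contact points are regular and $u_a<\bar u<u_b$ at some point of $\Gamma$. No strict complementarity is required.

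Regular points are isolated. Thus a regular problem has finitely many contact points $x_j$, and $\bar\mu=\sum_j\bar a_j\delta_{x_j}$.

We fix small disjoint neighbourhoods $N_j\subset K_1$ of the $x_j$, with coordinates $(s,n)$ centred at $x_j$:

- In case (R1), $n=x-x_j$ and $s$ is absent.
- In case (R2), $s=x-x_j$ and $n$ is absent.
- In case (R3), after a rigid motion, $\Omega'$ is locally $\{x_d>\varphi(x')\}$. We set $s=x'$ and $n=x_d-\varphi(x')$.

On $K\cap N_j$ we then have

$$g\ge c(|s|^2+|n|),\qquad\nabla_sg=H_js+O(|s|^2+|n|),\tag{9}$$

with $H_j$ symmetric and positive definite. The vector fields $\partial/\partial s_i$ are of class $C^2$ and tangent to $\partial\Omega'$.

**Lemma 5.** *Let (P) be regular and $\mathcal A\ne\emptyset$. Let $\Gamma_0\subset\Gamma$ be nonempty and relatively open, with $u_a<\bar u<u_b$ on its closure. Then there are $k_i\in L^2(\Gamma)$, vanishing outside $\Gamma_0$, with $Sk_i(x_j)=\delta_{ij}$. The multiplier $\bar\mu$ is unique.*

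*Proof.* If no such $k_i$ exist, Lemma 1 yields a measure $\lambda\ne0$ on $\mathcal A$ with $T\lambda=0$ on $\Gamma_0$. Since also $\partial_nT\lambda=0$, the extension of $T\lambda$ by zero solves the homogeneous equation across $\Gamma_0$. By analyticity, $T\lambda$ vanishes in the connected set $\Omega\setminus\mathcal A$. Hence $\lambda=0$, a contradiction.

The same argument applies to the difference of two multipliers, because $\bar p=-\nu\bar u$ on $\Gamma_0$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let (P) be regular. For all sufficiently small $\rho>0$ and $\sigma\ge0$,*

$$\|\bar u-\bar u_\varepsilon\|+\|\bar y-\bar y_\varepsilon\|\le C\big(\rho^{2\theta}+\sigma^2\big).\tag{10}$$

*Suppose in addition that, for some $j$, we have $\bar a_j>0$ and $|\{x\in\Omega'\cap N_j:g(x)\le t\}|\le Ct^\kappa$ for all $t>0$. Then also*

$$\|\bar u-\bar u_\varepsilon\|+\|\bar y-\bar y_\varepsilon\|\ge c\big(\rho^{2\theta}+\sigma^2\big).\tag{11}$$

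*Proof.* Theorem 1, Lemma 2 and (4) give

$$\|h\|+\|z\|+\rho\|\mu\|\le C\sqrt M,\qquad\|\sigma Tz\|_\infty\le C\sigma\sqrt M\le CM,\qquad w(x_j)\ge-CM.\tag{12}$$

We introduce the masses, the first moments and the slopes
$$a_j:=\int_{N_j}\mu\,dx,\qquad b_j:=\int_{N_j}s\,\mu\,dx,\qquad\ell_j:=\nabla_sw(x_j).$$
At points of type (R1), all terms containing $b_j$ or $\ell_j$ are omitted. By (2), $|\ell_j|\le C\|h\|$.

*Step 1: Localization of $\mu$.* We have $p\le Tf\le C$ and $\rho\le\sqrt M$. Hence (4) and (5) imply

$$\rho^2\mu+g+w=-\sigma Tz+\rho\sigma p\le C\sigma\sqrt M\qquad\text{a.e. on }\{\mu>0\}.\tag{13}$$

Since $w\to0$ uniformly on $K$, the function $\mu$ vanishes outside $\bigcup_jN_j$ for small $M$. On $K\cap N_j$, (9) and Young's inequality give
$$w\ge w(x_j)-C\|h\|(|s|+|n|)\ge w(x_j)-\tfrac12g-CM.$$
Thus $\frac12g+w(x_j)\le CM$ on $N_j\cap\{\mu>0\}$. Together with (9) and (12), this shows

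$$|s|^2+|n|\le CM\ \text{ on }N_j\cap\{\mu>0\},\qquad|w(x_j)|\le CM\ \text{ if }a_j>0.\tag{14}$$

By Taylor's formula, for every $k\in L^2(\Gamma)$,

$$\langle\mu-\bar\mu,Sk\rangle=\sum_j\big[(a_j-\bar a_j)Sk(x_j)+b_j\cdot\nabla_sSk(x_j)\big]+O(M\|k\|).\tag{15}$$

*Step 2: The first moments.* The bound $|b_j|\le C\sqrt M$ from (14) would only reproduce Theorem 1. We prove the sharper relation

$$H_jb_j+a_j\ell_j=O(M).\tag{16}$$

Let $X$ be the field $\partial/\partial s_i$, multiplied by a cut-off function supported in $N_j$ and equal to one near $x_j$. Put $D=X\cdot\nabla$ and $q=T\mu$. By (4) and (5), we have $\rho^2\mu=F_-$ in $\Omega'$, where
$$F:=g+w+2\rho\sigma q-\rho\sigma Tf-\sigma^2Tp.$$
This function belongs to $H^1(\Omega'\cap N_j)$, and hence so does $\mu$. Since $X$ is tangent to $\partial\Omega'$,
$$\int_{\Omega'}\mu\,DF\,dx=-\frac{\rho^2}2\int_{\Omega'}D(\mu^2)\,dx=\frac{\rho^2}2\int_{\Omega'}\mu^2\operatorname{div}X\,dx=O(M).$$

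We estimate the contributions of the last three terms of $F$. First, $\mu=Lq$ and Rellich's integration by parts give
$$(\mu,Dq)=\int_\Omega\Big(\nabla q\cdot(\nabla X)\nabla q-\tfrac12\big(|\nabla q|^2+q^2\big)\operatorname{div}X\Big)dx.$$
Hence $|(\mu,Dq)|\le C\|q\|^2_{H^1}=C(\mu,q)\le C\|\mu\|$. Second, $|(\mu,DTf)|\le C\|\mu\|$. After multiplication by $\rho\sigma$, both terms are $O(M)$ by (12).

Third, $Tp\in H^4_{\rm loc}(\Omega)$ and $X\in C^2_c(\Omega)$. The commutator $[L,D]$ is therefore bounded from $H^2$ to $L^2$, and $p=Tf-q$ gives
$$(\mu,DTp)=(q,LDTp)=(q,DTf)+\tfrac12\int_\Omega q^2\operatorname{div}X\,dx+(q,[L,D]Tp).$$
This is bounded by Lemma 2, so its product with $\sigma^2$ is $O(M)$.

We conclude that $\int_{N_j}\mu\,\nabla_s(g+w)\,dx=O(M)$. On $N_j\cap\{\mu>0\}$, (9), (12) and (14) give $\nabla_sg=H_js+O(M)$ and $\nabla_sw=\ell_j+O(M)$. This proves (16). As $a_j\ge0$ and $H_j$ is positive definite, it follows that

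$$|b_j|\le C(\|h\|+M),\qquad b_j\cdot\ell_j=-a_jH_j^{-1}\ell_j\cdot\ell_j+O(M\|h\|)\le CM\|h\|.\tag{17}$$

*Step 3: The masses.* By Lemma 2, $u_a<\bar u_\varepsilon<u_b$ on $\Gamma_0$ for small $M$. Insert the functions $k_i$ of Lemma 5 into (7) and (15). Using (17) and $\|Y\|\le C(\|h\|+M)$, we obtain

$$|a_i-\bar a_i|\le C(\|h\|+M).\tag{18}$$

*Step 4: The upper bound.* We have
$$(a_j-\bar a_j)w(x_j)\le CM|a_j-\bar a_j|.$$
For $a_j>0$ this follows from (14), and for $a_j=0$ from $w(x_j)\ge-CM$. Moreover, $(Y,w)\ge(\sigma Tz,w)\ge-CM\|h\|$. Now (6), (15) with $k=h$, (17) and (18) yield
$$\nu\|h\|^2\le CM\|h\|+CM^2.$$
Hence $\|h\|\le CM$ and $\|Y\|\le CM$, which is (10). If $\mathcal A$ is empty, then $\mu=\bar\mu=0$ by Step 1, and Steps 2 and 3 are not needed.

*Step 5: The lower bound.* By (13), $\rho^2\mu\le(t-g)_+$ with $t=C(\|h\|+\sigma\sqrt M)$. By (18), $a_j\ge\bar a_j/2$ for small $M$. Integration over $N_j$ gives $\rho^2\le Ct^{1+\kappa}$, that is,
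$$\rho^{2\theta}\le C\big(\|h\|+\sigma\rho^\theta+\sigma^2\big).$$
Young's inequality yields $\rho^{2\theta}\le C(\|h\|+\sigma^2)$.

It remains to bound $\sigma^2$. Since $\bar\mu$ has an atom, $\bar p\ne0$. Choose $\varphi\in C_c^\infty(\Omega\setminus\mathcal A)$ with $(\bar p,\varphi)=1$. By (14) and (18), $\mu\to\bar\mu$ weakly-$*$, so $(p,\varphi)\to1$. For small $M$ we have $\mu\varphi=0$, and therefore
$$(Y,L\varphi)=\sigma(z,\varphi)=-\sigma^2(p,\varphi).$$
Thus $\sigma^2\le C\|Y\|$, and (11) follows. ∎

### 3.4. Generic data

We fix $\Omega,\Omega',\nu,u_a,u_b$ and consider one of two settings:

- **(H)** $\Omega'$ is Lipschitz and $\mathcal Y=C^{0,\alpha}(K)$, with $0<\alpha\le1$.
- **(S)** $\Omega'$ is of class $C^3$ and $\mathcal Y=C^3(K)$.

Let $\mathcal D\subset L^2(\Omega)\times\mathcal Y$ be the open set of pairs $(y_d,y_c)$ that satisfy Assumption 1.

**Theorem 3.** *There is an open and dense set $\mathcal G\subset\mathcal D$ with the following property. For data in $\mathcal G$, either $\mathcal A=\emptyset$, or both (10) and (11) hold for all sufficiently small $\rho>0$ and $\sigma\ge0$. In setting (H), $\theta=\alpha/(\alpha+d)$. In setting (S), $\theta=2/(d+3)$ if $\mathcal A$ meets $\partial\Omega'$, and $\theta=2/(d+2)$ otherwise.*

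*Proof.* Let $\mathcal G$ consist of the data for which (P) is regular, all $\bar a_j$ are positive, and the following holds. In (H), $g\ge c|x-x_j|^\alpha$ near each $x_j$. In (S), each $x_j$ is of type (R2) or (R3).

Near such points, $|\{g\le t\}|$ is at most $Ct^{d/\alpha}$, $Ct^{d/2}$ and $Ct^{(d+1)/2}$, respectively. The estimates therefore follow from Lemma 4 and Theorem 2.

Two observations are needed. First, $\bar u$ depends continuously in $L^2(\Gamma)$ on the data in $\mathcal D$. Indeed, the reduced objective is strongly convex, and a feasible control becomes feasible for a nearby obstacle after a small shift towards $\hat u$. By (2), $g$ then depends continuously on the data in $\mathcal Y$. Second, the set $\mathcal B$ of continuous functions $\Gamma\to\{u_a,u_b\}$ is finite.

*Openness.* The condition $\mathcal A=\emptyset$ is open. Otherwise, perturb data in $\mathcal G$ slightly and let $\tilde g\ge0$ be the new gap function. The new control stays outside $\mathcal B$, and $\tilde g>0$ outside small neighbourhoods of the $x_j$.

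In (H), we have $\tilde g(x)\ge\tilde g(x_j)+\frac c2|x-x_j|^\alpha$ near $x_j$. In (S), the strict inequalities of (R2) and (R3) persist near $x_j$. In both settings each neighbourhood contains at most one zero of $\tilde g$, and this zero is of the required type.

The perturbed multipliers are bounded, as in Lemma 2, and their weak-$*$ accumulation points satisfy (3). By Lemma 5 they converge to $\bar\mu$. Hence each neighbourhood carries positive mass, and the perturbed data lie in $\mathcal G$.

*Density.* Replace $y_c$ by $y_c-t$ with small $t>0$. If the optimal control belongs to $\mathcal B$ for all small $t$, it equals $\bar u$ by continuity. The contact set is then empty, and the new data lie in $\mathcal G$. We may therefore assume $\bar u\notin\mathcal B$.

Approximate $\bar\mu$ weakly-$*$ by a finite sum $\tilde\mu=\sum_j\tilde a_j\delta_{x_j}$ with $x_j\in\mathcal A$ and $\tilde a_j>0$. Then $\|T(\bar\mu-\tilde\mu)\|$ is arbitrarily small. Choose $\eta\in\mathcal Y$, $\eta\ge0$, vanishing exactly at the $x_j$. Near $x_j$, let $\eta=|x-x_j|^\alpha$ in (H), and $\eta=|s|^2+n$ in (S), where $n$ is absent at interior points. If $\bar\mu=0$, take $\tilde\mu=0$ and $\eta=1$. Set
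$$\tilde y_d=y_d+\Lambda(\bar\mu-\tilde\mu),\qquad\tilde y_c=y_c-t\eta,\qquad t>0.$$
By Lemma 1, $T(\bar y-\tilde y_d-\tilde\mu)=\bar p$ on $\Gamma$. Hence $\bar u$ is optimal for the new data, with multiplier $\tilde\mu$ and gap function $g+t\eta$. Since $g\ge0$ vanishes at the $x_j$, these data belong to $\mathcal G$. They are arbitrarily close to $(y_d,y_c)$. ∎

## 4. Examples

We show that the exponents in Corollary 1 cannot be increased, even if only the control error is kept on the left-hand side of (8).

Let $\Omega=B_1(0)$, $\Omega'=B_R(0)$ with $R=\frac12$, and $u_b=-u_a=1$. Let $\chi$ be radial. Given $g\ge0$ and a measure $\bar\mu\ge0$ on the zero set of $g$, we put
$$y_c=-g,\qquad y_d=-\Lambda\bar\mu.$$
Then $\bar u=0$ satisfies (3) with $\bar p=(\chi-1)T\bar\mu$, and Assumption 1 holds with $\hat u=1$. By Theorem 1 and Lemma 2, the control bounds of $(\mathrm P_\varepsilon)$ are inactive for small parameters.

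In each example one of the two parameters is zero. The lower bounds persist for sufficiently small positive values of that parameter, because the solution is continuous as $(\rho,\sigma)\to(\rho_0,\sigma_0)\ne0$ with $\rho>0$. Indeed, weak limits of feasible pairs are feasible. Conversely, a pair $(u,z)$ feasible for $(\rho_0,\sigma_0)$ is the strong limit of the feasible pairs $\big(u,(\rho+\sigma T)^{-1}(\rho_0+\sigma_0T)z\big)$.

We also use separation of variables. Every $W=Sk$ is a sum of components $W_n=P_n(x)j_n(|x|)$, where $P_n$ is a homogeneous harmonic polynomial of degree $n$ and
$$j_n(t)=\sum_{i\ge0}\frac{(t/2)^{2i}}{i!\,(n+d/2)_i},\qquad 1\le j_n\le2,\quad0\le j_n'\le1\ \text{ on }[0,1].$$
The projection onto spherical harmonics of degree $n$ has a kernel bounded by $C(n+1)$. For fixed $0<t\le1$ this gives

$$|W_n(x)|\le C(n+1)(|x|/t)^n\|W\|_{L^1(\partial B_t)},\qquad x\in K.\tag{19}$$

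### 4.1. Obstacles of class $C^\beta$

**Proposition 1.** *Let $0<\beta\le2$, and let $\theta$ be as in Corollary 1. There are $y_d$, $y_c\in C^\beta(K)$ and a sequence of parameters $\rho\to0$ along which $\|\bar u-\bar u_\varepsilon\|\ge c\rho^\theta$ for $\sigma=0$.*

*Proof.* Put $\beta_1=\min\{\beta,1\}$, so that $\kappa=1/\beta_1+(d-1)/\beta$. Let $r_1=1/25$ and $r_{i+1}=r_i^{3/\beta}$. Choose a smooth $\eta:\mathbb R^{d-1}\to[0,1]$ that equals one on $B_1(3e_1)$ and has compact support in $B_2(3e_1)$. With $x=(x',x_d)$ and $x_0=Re_d$, define
$$G(x')=|x'|^\beta\Big(1-\sum_i\eta(x'/r_i)\Big),\qquad g(x)=(R^2-|x|^2)^{\beta_1}+G(x'),\qquad\bar\mu=\delta_{x_0}.$$
The terms of the sum have disjoint supports, and $|\nabla^lG|\le C|x'|^{\beta-l}$ for $l\le2$. Hence $g\in C^\beta(K)$.

For $\sigma=0$, Lemma 1 shows that $(\mathrm P_\varepsilon)$ minimizes
$$\Phi(u,\zeta)=Su(x_0)+\tfrac12\big(\|Su\|^2+\nu\|u\|^2+\|\zeta\|^2\big)$$
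subject to $|u|\le1$ and $g+Su+\rho\zeta\ge0$ in $\Omega'$. The minimizer is $(h,z)$.

Let $\gamma,\omega\in(0,1)$ be constants to be fixed. For large $i$ put $r=r_i$, $m=\omega r^2$ and $\rho^2=m^{1+\kappa}$. Then $5r_{i+1}\le m^{1/\beta}$. The function
$$w^*=\gamma m\big(2r^{-1}\sinh x_1-\cosh x_1\big)$$
solves $Lw^*=0$ and is nonnegative for $x_1\ge r$. With constants independent of $\gamma$ and $\omega$, we have on $K$
$$|w^*|\le C\gamma\big(m+|x'|^\beta\big),\qquad\qquad G(x')\ge|x'|^\beta-m\ \text{ if }x_1<r.$$
For small $\gamma$, the inequality $g+w^*<0$ therefore implies $(R^2-|x|^2)^{\beta_1}+\frac12|x'|^\beta\le2m$. This set has measure at most $Cm^\kappa$, and $|w^*|\le C\gamma m$ on it.

The pair $u^*=\partial_nw^*$, $\zeta^*=\rho^{-1}(g+w^*)_-\mathbf 1_{\Omega'}$ is feasible for large $i$. It satisfies $\Phi(u^*,\zeta^*)\le-\gamma m+C\gamma^2m$. We fix $\gamma$ so small that $\Phi(h,z)\le-\gamma m/2$.

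Next consider
$$A=\{x\in\Omega':x_d>0,\ |x'-3re_1|\le r,\ (R^2-|x|^2)^{\beta_1}\le\gamma m/8\}.$$
On $A$ we have $g\le\gamma m/8$ and $|x-x_0|\le Cr$. Since $|A|\ge c_\gamma m^{1/\beta_1}r^{d-1}$,
$$\rho^2/|A|\le C_\gamma m\,(m^{1/\beta}/r)^{d-1}\le C_\gamma\omega^{(d-1)/2}m.$$
Fix $\omega$ so that this is at most $\gamma m/4$. Lemma 3 and Young's inequality give
$$-\gamma m/2\ge w(x_0)+\tfrac12\|z\|^2\ge-\gamma m/4-Cr\|h\|.$$
Hence $\|h\|\ge cm/r=c\sqrt{\omega m}$, and $\sqrt m=\rho^\theta$. ∎

### 4.2. Polynomial obstacles

Smoothness of the obstacle beyond $C^{1,1}$ does not yield a better uniform exponent.

**Proposition 2.** *Let $\theta=2/(d+3)$ and $0<\delta\le1/6$. There are $y_d$ and a polynomial $y_c$ such that $\|\bar u-\bar u_\varepsilon\|>\rho^{\theta(1+2\delta)}$ for $\sigma=0$ and all sufficiently small $\rho$.*

*Proof.* Let $r=R^{1+\delta}$, $\Sigma=\partial B_r$ and $x_0=Re_1$. Let $\mu_\Sigma$ be the normalized surface measure on $\Sigma$, and put
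$$g=(|x|^2-r^2)^2(R-x_1),\qquad\bar\mu=\delta_{x_0}+\mu_\Sigma.$$
The point $x_0$ is of type (R3). Put $m=\rho^{2\theta}$, and suppose that $\|h\|\le m^{1/2+\delta}$ for arbitrarily small $\rho$.

We have $\mu=\rho^{-2}(g+w)_-$. Near $x_0$,
$$g+w\ge\tfrac12g+w(x_0)-C\|h\|^2,\tag{20}$$
and $w(x_0)\ge-Cm$ by Theorem 1. Thus $\mu$ consists of a part within distance $C\sqrt m$ of $x_0$, whose mass we call $a$, and a part within distance $Cm^{1/4}$ of $\Sigma$.

Choose $n$ with $R^n\le\sqrt m<R^{n-1}$, and use (7) with
$$Sk=\operatorname{Re}(x_1+\mathrm ix_2)^n\,\frac{j_n(|x|)}{R^nj_n(R)}.$$
This function equals one at $x_0$ and has gradient $O(n)$ on $K$. It is $O(R^{\delta n})$ within distance $Cm^{1/4}$ of $\Sigma$, and $\|k\|\le CnR^{-n}$. Therefore
$$|a-1|\le C\big(n\sqrt m+R^{\delta n}+nR^{-n}\|h\|\big)\le Cm^{\delta/2}.$$
Integrating (20) gives $\rho^2a\le C\big(C\|h\|^2-w(x_0)\big)_+^{1/\theta}$. Hence

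$$w(x_0)\le-cm.\tag{21}$$

Apply Lemma 3 to balls of radius $m^{7/12}$ centred on $\Sigma$. As $\rho=m^{(d+3)/4}$ and $\|z\|\le C\sqrt m$, we find
$$-w\le C\big(m^{7/6}+m^{13/12}+m^{5/4-d/24}\big)\le Cm^{13/12}\qquad\text{on }\Sigma.$$
On the other hand, $\langle\mu-\bar\mu,w\rangle\ge0$ by (6), and $w\le0$ where $\mu>0$. Consequently,
$$\langle\mu_\Sigma,w\rangle\le(a-1)w(x_0)+C\sqrt m\,\|h\|\le Cm^{1+\delta/2}.$$
These two bounds imply $\|w\|_{L^1(\Sigma)}\le Cm^{1+\delta/2}$.

Choose $N$ with $R^N\le m^{(1-\delta)/2}<R^{N-1}$. Use (19) with $t=r$ for the components of degree at most $N$, and with $t=1$ for the others. We obtain
$$|w(x_0)|\le CN\big(R^{-\delta N}m^{1+\delta/2}+R^Nm^{1/2+\delta}\big)\le C|\log m|\,m^{1+\delta^2/2}.$$
This contradicts (21). ∎

### 4.3. The parameter in the state equation

**Proposition 3.** *For $y_c=0$ there is $y_d\in L^2(\Omega)$ such that, for $\rho=0$ and every $\delta>0$,*
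$$\limsup_{\sigma\to0}\ \sigma^{-1-\delta}\|\bar u-\bar u_\varepsilon\|=\infty.$$

*Proof.* Let $\bar\mu$ be the surface measure on $\partial\Omega'$. Choose $\varphi\in C_c^\infty(\Omega)$ whose restriction to $\partial\Omega'$ is not real analytic, and modify the desired state to $y_d=-\Lambda\bar\mu-L^2\varphi$. Then $\bar u=0$ is still optimal, with
$$\bar p=(\chi-1)T\bar\mu+L\varphi.$$
By the strong maximum principle, $T\bar\mu\ge c>0$ on $K$. After scaling $\varphi$ we may thus assume $\bar p\le0$ on $K$. Since $T\bar p-\varphi$ is radial, $T\bar p$ is not analytic on $\partial\Omega'$.

Put $t=\sigma^2$ and substitute $u=tk$, $\sqrt\psi\,v=\sigma\zeta$ and $Z=Sk+T\zeta$. For small $t$ the control bounds can be dropped. Up to an additive constant and the factor $t$, problem $(\mathrm P_\varepsilon)$ then minimizes $\Psi+tQ$ subject to $Z\ge0$ on $K$, where
$$\Psi=\langle\bar\mu,Z\rangle+\tfrac12\|\zeta+\bar p\|^2,\qquad Q=\tfrac12\big(\|Z\|^2+\nu\|k\|^2\big).$$
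Let $\Theta(t)$ be the minimal value, and let $Q_t$ be the value of $Q$ at the minimizer.

We claim that $\Theta(t)\to0$ as $t\to0$. Take $\zeta=-\bar p$, and let $Sk$ be a finite sum of separated solutions that approximates $T\bar p$ on $\partial\Omega'$ uniformly from above. Then $LZ=-\bar p\ge0$ in $\Omega'$, so $Z\ge0$ on $K$ by the maximum principle. Moreover, $\Psi$ is arbitrarily small. This proves the claim.

Suppose that $\|h\|\le C\sigma^{1+\delta}$ for some $\delta\in(0,1]$ and all small $\sigma$. Since $\|Y\|\le C(\|h\|+\sigma^2)$ by Theorem 1, we get $Q_t\le Ct^{\delta-1}$. Comparison with the minimizer for $t/2$ yields
$$\Theta(t)-\Theta(t/2)\le\tfrac t2Q_{t/2}\le Ct^\delta.$$
Summing over $t,t/2,t/4,\dots$ gives $\Theta(t)\le Ct^\delta$.

As $T\bar p-Sk=T(\zeta+\bar p)-Z$, the minimizer satisfies
$$\|T\bar p-Sk\|_{L^1(\partial\Omega')}\le Ct^{\delta/2},\qquad\|k\|\le Ct^{-1/2}.$$
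By (19), the component of degree $n$ of $T\bar p|_{\partial\Omega'}$ is bounded by $C(n+1)(t^{\delta/2}+R^nt^{-1/2})$. With $t=R^n$, these components decay exponentially. Hence $T\bar p$ is analytic on $\partial\Omega'$, a contradiction. ∎
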